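# Strict Cost Shares Via Local Improvement: A Short Proof for the Multicommodity Rent-or-Buy Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multicommodity rent-or-buy problem*, prescribed amounts of flow must be routed between pairs of vertices of an undirected graph with non-negative edge costs. Each edge is either rented per unit of flow or bought outright. Gupta, Kumar, Pál and Roughgarden gave a randomized 12-approximation algorithm for this problem. The hard part of their proof, and of its later improvements, is to show that certain cost shares for Steiner forest are *strict*, which requires understanding how a primal-dual algorithm reacts to the removal of one pair.

We give a short, self-contained proof that avoids this question. Our Steiner forest algorithm tries adding each pair of vertices in turn, and keeps the resulting edges unless they raise a potential function. A pair whose edges are kept is connected, and a pair whose edges are rejected has a large cost share. The result is a randomized polynomial-time algorithm with expected cost at most 7 times the optimum. The best ratio known to us remains 5; our contribution is the simpler proof.

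## 1 Introduction

An instance of the *multicommodity rent-or-buy* (MRoB) problem consists of a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, vertex pairs $p_i=(s_i,t_i)$ with flow requirements $f_i>0$, and a parameter $M>0$. All numbers are rational. Buying an edge $e$ costs $Mc_e$ and provides unlimited capacity, while renting it costs $c_e$ per unit of flow. Once the set $F$ of bought edges is chosen, each pair does best to rent a shortest path in the contracted graph $G/F$. Writing $c(F)=\sum_{e\in F}c_e$, and $d_H(p)$ for the distance in a graph $H$ between the ends of $p$, the goal is to minimize

$$M\,c(F)+\sum_i f_i\,d_{G/F}(p_i).$$

Kumar, Gupta and Roughgarden [11] found the first constant-factor approximation. Gupta, Kumar, Pál and Roughgarden [7], extending [8], obtained the ratio 12 by buying a Steiner forest for a random sample of the pairs. They reduced the analysis to a deterministic property called *strictness*: the cost share of a pair must cover a constant fraction of the cost of connecting it, given the forest built for the other pairs.

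Strictness is awkward because it involves two inputs. The share is computed with the pair present, and the forest with the pair absent. The proof in [7] relates the two executions by truncating time vectors, passing to a quotient graph, mapping the dual layers of one execution to those of the other, and bounding the crossings lost under this map.

**Our Results:** We reprove the main theorem of [7], with expected ratio 7 in place of 12. We keep the sampling framework and supply a 3-approximation algorithm for Steiner forest with 4-strict cost shares.

The idea is to let the algorithm enforce strictness itself. It cannot know which pair is absent, but it can try them all. For each candidate it computes edges that connect the candidate, and it buys them if a potential does not increase. One chain of inequalities, (4.3) below, shows that these edges cost at most the drop in a "width" term plus twice the candidate's cost share. Strictness follows at once.

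We never compare an execution containing a pair with an execution lacking it, and ties may be broken arbitrarily. Apart from that chain, the Steiner forest analysis needs only three standard facts about moat growing. We prove all three, so the paper relies on no outside result. The price is running time: we grow moats $O(|V|^2)$ times, where [7] does so twice.

**Related Work:** Becchetti et al. [2] refined the approach of [7] to obtain the ratio 6.828. Fleischer et al. [3] obtained the ratio 5, and theirs is the simplest earlier proof of the theorem that we know. They take the algorithm of Agrawal, Klein and Ravi [1] together with its analysis, and assign two witness terminals to each edge it builds. They then compare the executions with and without a pair to show that the relevant edges survive unless the pair witnesses them. Our proof has no counterpart to the witnesses or to this survival argument. Gupta and Kumar [6] derive strict cost shares from their analysis of a greedy algorithm, with much larger constants.

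Our tools are borrowed. Moat growing, pruning and the degree count of Lemma 4.1 come from [1] and from Goemans and Williamson [4]. The deadlines, Lemma 4.2, and monotonicity arguments like Lemma 4.3 appear in Könemann et al. [10]. Timed growth in a contracted graph is used in [7] and by Gupta and Traub [9], and our cost shares are a variant of those in [7]. Paying for connections with the widths of components is an idea of [6], and Groß et al. [5] use cost plus width as a local-search potential. What we add is the use of such a potential to obtain strictness.

## 2 From Cost Sharing to Approximation

The definitions and the reduction in this section are those of [7]. We include the proof, written directly for arbitrary flow requirements.

### 2.1 Definitions

Fix $G$ and $c$. Let $\mathcal D$ be a list of vertex pairs, possibly with repetitions, and let $\mathcal D+p$ be this list with the pair $p$ added. A *Steiner forest* for $\mathcal D$ is an edge set that connects the ends of every pair in $\mathcal D$; it does no harm to allow cycles. The least cost of a Steiner forest is $\mathrm{opt}(\mathcal D)$.

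**Definition 2.1** *Cost shares* are numbers $\chi(\mathcal D,p)\ge0$, for $p\in\mathcal D$, that do not depend on the order of the list and satisfy $\sum_{p\in\mathcal D}\chi(\mathcal D,p)\le\mathrm{opt}(\mathcal D)$.

**Definition 2.2** Let $\mathcal A$ be a deterministic algorithm that returns a Steiner forest $\mathcal A(\mathcal D)$. The shares $\chi$ are *$\beta$-strict* for $\mathcal A$ if, for all $\mathcal D$ and $p$,

$$d_{G/\mathcal A(\mathcal D)}(p)\le\beta\,\chi(\mathcal D+p,\,p).$$

### 2.2 The Sampling Algorithm

A1. Put each pair $p_i$ into a sample $\mathcal S$ independently, with probability $\pi_i=\min\{1,f_i/M\}$.

A2. Buy $F=\mathcal A(\mathcal S)$.

A3. Rent a shortest path in $G/F$ for every remaining pair.

### 2.3 The Performance Guarantee

**Theorem 2.3 ([7])** *If $\mathcal A$ is an $\alpha$-approximation algorithm for Steiner forest and has $\beta$-strict cost shares, then the sampling algorithm has expected cost at most $(\alpha+\beta)Z^*$, where $Z^*$ is the optimal MRoB cost.*

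**Proof:** Let $F^*$ be the set bought by an optimal solution. Adding a shortest path in $G/F^*$ for each sampled pair turns $F^*$ into a Steiner forest for $\mathcal S$. Hence

$$\mathbb E[\mathrm{opt}(\mathcal S)]\le c(F^*)+\sum_i\pi_i\,d_{G/F^*}(p_i)\le Z^*/M, \tag{2.1}$$

and Step A2 has expected cost at most $\alpha Z^*$.

Let $X_i=\chi(\mathcal S,p_i)$ if $p_i$ is sampled, and $X_i=0$ otherwise. If $\pi_i=1$, then $p_i$ pays no rent. Otherwise $f_i=M\pi_i$. Conditioned on the list $\mathcal S'$ of the other sampled pairs, the expected rent of $p_i$ is then at most

$$f_i\,d_{G/\mathcal A(\mathcal S')}(p_i)\le\beta M\pi_i\,\chi(\mathcal S'+p_i,\,p_i)=\beta M\,\mathbb E[X_i\mid\mathcal S'].$$

Since $\sum_iX_i\le\mathrm{opt}(\mathcal S)$, inequality (2.1) bounds the expected total rent by $\beta Z^*$. ∎

Theorem 3.1 below provides $\alpha=3$ and $\beta=4$, and so gives the main result.

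**Theorem 2.4** *MRoB has a randomized polynomial-time algorithm whose expected cost is at most 7 times the optimum.*

## 3 The Steiner Forest Algorithm and Its Cost Shares

### 3.1 Motivation

A pair can have a small cost share and yet be expensive to connect, because its route runs through moats grown by many other components. In that case, joining those components reduces their number considerably. We therefore give every component a budget, called its width, which pays for such connections.

### 3.2 Deadlines, Width and Moat Growing

Each pair $p\in\mathcal D$ has two *terminals*, placed at its ends. Terminals of different pairs are distinct even if they share a vertex. Both terminals of $p$ have *deadline* $d_G(p)/2$, and they are *alive* at all times $\tau\ge0$ strictly before it. Deadlines always refer to the original costs $c$.

For an edge set $F$, let $K_{\mathcal D,F}(\tau)$ be the number of components of $(V,F)$ that contain a terminal of $\mathcal D$ alive at time $\tau$. The *width* of $F$ is

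$$W_{\mathcal D}(F)=2\int_0^\infty K_{\mathcal D,F}(\tau)\,d\tau .$$

Thus each component contributes the largest distance $d_G(p)$ among the pairs with a terminal in it. Adding edges or removing pairs cannot increase the width. If $F$ is a Steiner forest for $\mathcal D$, then $W_{\mathcal D}(F)\le c(F)$, since each component contains a path for each of its pairs.

**The Procedure $\mathsf{Grow}(\mathcal D,F)$:** Let $c^F_e=0$ for $e\in F$, and $c^F_e=c_e$ otherwise. The procedure maintains a forest $J$ on $V$, initially without edges. Its components are called *clusters*, and a cluster is *active* if it contains a living terminal. Each vertex $v$ has a clock $a_v$, which starts at 0 and advances at unit rate exactly when the cluster of $v$ is active.

1. *Growth.* Let time run from 0 to the last deadline. Whenever an edge $uv$ between different clusters has $a_u+a_v\ge c^F_{uv}$, add it to $J$. Simultaneous additions are made one at a time, in any fixed order. "The clusters at time $\tau$" are those present after all additions at that time.
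2. *Pruning.* Call a vertex set *dead* if it was an inactive cluster at some time. Start with $Q=J$. While exactly one edge of $Q$ leaves some dead set, delete that edge. Return $Q$.

There are fewer than $|V|$ merges, and each at most doubles the common denominator of the event times. So the procedure runs in polynomial time.

Let $N(\tau)$ be the number of active clusters at time $\tau$, and set $Y(\mathcal D,F)=\int N(\tau)\,d\tau$. We say that an active cluster puts *load* at unit rate on each edge leaving it. The load of $uv$ equals $a_u+a_v$ until $u$ and $v$ first share a cluster, and it is constant afterwards. Two properties are therefore immediate from the growth rule.

- **(P1)** At any time, the clusters are the components formed by the edges $uv$ with $a_u+a_v\ge c^F_{uv}$. In particular, each component of $(V,F)$ lies inside a cluster.
- **(P2)** The load of an edge $e$ never exceeds $c^F_e$, and it reaches this value if $e\in J$.

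### 3.3 The Algorithm $\mathsf{Improve}$ and the Shares $\chi$

**The Algorithm $\mathsf{Improve}(\mathcal D)$:** Define the potential $\Phi(F)=c(F)+2W_{\mathcal D}(F)$.

B1. Set $F\leftarrow\mathsf{Grow}(\mathcal D,\emptyset)$.

B2. For each pair $p$ of vertices of $G$ in turn, compute $Q=\mathsf{Grow}(\mathcal D+p,F)$, and set $F\leftarrow F\cup Q$ if $\Phi(F\cup Q)\le\Phi(F)$.

B3. Return $F$.

Step B2 makes a single pass, during which $\mathcal D$ does not change.

**The Shares $\chi$:** An active cluster is *private to $p$* if all its living terminals belong to $p$. We let $\chi(\mathcal D,p)$ be the integral over time of the number of clusters private to $p$ in $\mathsf{Grow}(\mathcal D,\emptyset)$.

**Theorem 3.1** *$\mathsf{Improve}$ is a 3-approximation algorithm for Steiner forest, and $\chi$ gives 4-strict cost shares for it.*

## 4 Proof of Theorem 3.1

### 4.1 Three Standard Facts

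The first fact is the usual primal-dual bound [1, 4]. The degree count leaves a slack of 2 per tree, and this slack integrates to the width.

**Lemma 4.1** *The set $Q=\mathsf{Grow}(\mathcal D,F)$ is a Steiner forest for $\mathcal D$, and*

$$c(Q\setminus F)+W_{\mathcal D}(Q)\le2\,Y(\mathcal D,F).$$

**Proof:** Let $C$ be a cluster at time $\tau$. Call a vertex of $C$ an *anchor* if it holds a terminal with deadline at least $\tau$, or if it is an end of an edge of $Q$ leaving $C$. We claim that the path in $J$ between any two anchors of $C$ survives the pruning.

Suppose not. Let $e$ be the first edge deleted from this path, and let $X$ be the dead set responsible. The edge $e$ has both ends in $C$ and just one in $X$. Since clusters only merge, $X\subsetneq C$, and $X$ was inactive at a time before $\tau$. So all deadlines in $X$ are less than $\tau$. No edge of $Q$ leaves $C$ from $X$ either, because $e$ was the only remaining edge leaving $X$. Thus both anchors lie outside $X$, while the path between them crosses the boundary of $X$ exactly once. This is impossible, and the claim follows.

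For feasibility, consider a pair $(s,t)$ with deadline $T$. If $s$ and $t$ are in different clusters throughout $[0,T)$, then a shortest $s$–$t$ path, which costs $2T$, has load at least $2T$ at time $T$. By (P2) all its edges are then fully loaded, and by (P1) it lies in one cluster. So in every case $s$ and $t$ are anchors of one cluster at time $T$, and $Q$ connects them.

For the cost, contract the clusters at time $\tau$. The edges of $Q$ between clusters form a forest in which no inactive cluster has degree one. In a tree of this forest with $k\ge1$ active clusters, the inactive ones have degree at least two, so the active degrees sum to at most $2k-2$. By the claim, all living terminals in such a tree lie in one component of $(V,Q)$. Hence there are at least $K_{\mathcal D,Q}(\tau)$ such trees, and $Q$ receives load at rate at most $2N(\tau)-2K_{\mathcal D,Q}(\tau)$. By (P2), the total load on $Q$ is $c(Q\setminus F)$. Integrating over $\tau$ proves the lemma. ∎

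**Lemma 4.2 ([10])** $Y(\mathcal D,\emptyset)\le\mathrm{opt}(\mathcal D)$.

**Proof:** Let $R$ be a component of an optimal Steiner forest that contains terminals. Let $k(\tau)$ count the clusters that contain a living terminal located in $R$. Every active cluster is counted for some $R$, so it suffices to show that $\int k(\tau)\,d\tau\le c(R)$.

Let $(s,t)$ be a pair in $R$ with the latest deadline $T$, and let $P$ be an $s$–$t$ path in $R$. Then $c(P)\ge2T$, and $k(\tau)=0$ for $\tau\ge T$. Give the edges of $P$ weight $\frac12$ and the other edges of $R$ weight 1.

Fix $\tau<T$. A counted cluster containing neither $s$ nor $t$ is left by an edge of $R\setminus P$ or by two edges of $P$. If $s$ and $t$ are in different clusters, each of these is left by an edge of $P$. So, whether or not $s$ and $t$ have met, the weighted load on $R$ grows at rate at least $k(\tau)-1$. By (P2),

$$\int_0^T\bigl(k(\tau)-1\bigr)\,d\tau\le c(R)-\tfrac12c(P)\le c(R)-T.$$

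Adding $T$ to both sides completes the proof. ∎

An active cluster is private to at most one pair. Hence $\sum_p\chi(\mathcal D,p)\le Y(\mathcal D,\emptyset)\le\mathrm{opt}(\mathcal D)$, and $\chi$ satisfies Definition 2.1.

The third fact says that making edges free can only enlarge clusters.

**Lemma 4.3** *At every time, each cluster of $\mathsf{Grow}(\mathcal D,\emptyset)$ is contained in a cluster of $\mathsf{Grow}(\mathcal D,F)$.*

**Proof:** Use induction over time 0 and the finitely many times at which either run merges clusters. Suppose the containment holds at all times before $\tau$. The two runs have the same living terminals, so until $\tau$ a clock that advances in the first run also advances in the second. At time $\tau$, every clock is therefore at least as large in the second run. Since $c^F\le c$, (P1) gives the containment at $\tau$. ∎

### 4.2 The Approximation Ratio

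Let $F_0$ be the set computed in Step B1. It is a Steiner forest by Lemma 4.1, so the output $F\supseteq F_0$ is one too, and $W_{\mathcal D}(F_0)\le c(F_0)$. The potential never increases, so Lemmas 4.1 and 4.2 give

$$c(F)\le\Phi(F_0)\le\tfrac32\bigl(c(F_0)+W_{\mathcal D}(F_0)\bigr)\le3\,Y(\mathcal D,\emptyset)\le3\,\mathrm{opt}(\mathcal D). \tag{4.1}$$

### 4.3 Strictness

Fix a pair $p$ and write $\chi_p=\chi(\mathcal D+p,p)$. Let $F$ be the current edge set when Step B2 of $\mathsf{Improve}(\mathcal D)$ reaches $p$, and let $Q=\mathsf{Grow}(\mathcal D+p,F)$.

Consider the active clusters of this run at time $\tau$. By (P1), at most $K_{\mathcal D,F}(\tau)$ of them contain a living terminal of $\mathcal D$. The others are private to $p$. By Lemma 4.3, applied to $\mathcal D+p$, each of these contains a cluster private to $p$ in $\mathsf{Grow}(\mathcal D+p,\emptyset)$. Integrating over $\tau$,

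$$Y(\mathcal D+p,F)\le\tfrac12W_{\mathcal D}(F)+\chi_p. \tag{4.2}$$

The monotonicity of the width, Lemma 4.1 and (4.2) now give

$$c(Q\setminus F)+W_{\mathcal D}(F\cup Q)\;\le\;c(Q\setminus F)+W_{\mathcal D+p}(Q)\;\le\;2\,Y(\mathcal D+p,F)\;\le\;W_{\mathcal D}(F)+2\chi_p. \tag{4.3}$$

Doubling and rearranging,

$$c(Q\setminus F)+\bigl(\Phi(F\cup Q)-\Phi(F)\bigr)\le4\chi_p. \tag{4.4}$$

By Lemma 4.1, $Q$ connects the ends of $p$. If the algorithm accepts $Q$, their distance in the contracted graph becomes zero. If it rejects $Q$, then the change of potential in (4.4) is positive, and so

$$d_{G/F}(p)\le c(Q\setminus F)\le4\chi_p.$$

Later iterations only add edges, so the bound also holds for the output. This proves Theorem 3.1, and with it Theorem 2.4. ∎

## References

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 24(3):440–456, 1995.

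[2] L. Becchetti, J. Könemann, S. Leonardi, and M. Pál. Sharing the cost more efficiently: improved approximation for multicommodity rent-or-buy. *ACM Trans. Algorithms*, 3(2), 2007.

[3] L. Fleischer, J. Könemann, S. Leonardi, and G. Schäfer. Strict cost sharing schemes for Steiner forest. *SIAM J. Comput.*, 39(8):3616–3632, 2010. (Preliminary version in STOC 2006.)

[4] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2):296–317, 1995.

[5] M. Groß, A. Gupta, A. Kumar, J. Matuschke, D. R. Schmidt, M. Schmidt, and J. Verschae. A local-search algorithm for Steiner forest. In *ITCS*, 2018. arXiv:1707.02753.

[6] A. Gupta and A. Kumar. Greedy algorithms for Steiner forest. In *STOC*, 2015. arXiv:1412.7693.

[7] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost-sharing: a simple approximation algorithm for the multicommodity rent-or-buy problem. In *FOCS*, 2003. (Expanded version in *J. ACM*, 54, article 11, 2007.)

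[8] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *STOC*, 2003.

[9] A. Gupta and V. Traub. Steiner forest: a simplified better-than-2 approximation. arXiv:2511.18460, 2025.

[10] J. Könemann, S. Leonardi, G. Schäfer, and S. van Zwam. A group-strategyproof cost sharing mechanism for the Steiner forest game. *SIAM J. Comput.*, 37(5):1319–1341, 2008.

[11] A. Kumar, A. Gupta, and T. Roughgarden. A constant-factor approximation algorithm for the multicommodity rent-or-buy problem. In *FOCS*, pages 333–342, 2002.
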